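# The Reset Complexity of Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-optimal policy of a weakly communicating average-reward Markov decision process (MDP) can be learned from $\widetilde O(SAH/\varepsilon^2)$ samples, where $S$ and $A$ count states and actions and $H$ bounds the span of the optimal bias. The known algorithms with this guarantee use a generative model, so they may reset the system before every sample. Without resets the guarantee is unattainable. We determine, up to logarithmic factors, how many resets it requires.

We show that $\widetilde O(S)$ resets suffice for the optimal sample complexity, at every accuracy. This can be far fewer than the number of state-action pairs. With $S/8$ resets, no sample bound in terms of $S,A,H,\varepsilon$ exists. If $H$ is unknown and the learner must decide when to stop, the number of resets needed is $\widetilde\Theta(SA)$.

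The main tool is a weighted restart scheme that turns the behavior of any adaptive controller into a stationary policy. It certifies the gain of that policy from every initial state, with no assumption on the MDP.

## 1 Introduction

The average reward criterion is meant for systems that run indefinitely, such as queues, inventories and machines. In such a system an ordinary transition is cheap to observe. A *reset*, which places the system in a state of our choice, is an intervention and may be much more expensive.

The sharpest theory for this criterion treats resets as free. Zurek and Chen [17] proved that, with a generative model,
$$\widetilde O\left(SA\frac{H}{\varepsilon^2}\right)$$
samples suffice to learn an $\varepsilon$-optimal policy in any weakly communicating MDP. This matches the lower bound of [14] and involves neither mixing times nor the diameter. Each of these samples, however, may require a reset.

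At the other extreme, Tuynman, Degenne and Kaufmann [13] proved that a learner without resets may need exponentially many samples, even if it knows $H$. The two results leave open how much of the generative model the span-based theory needs.

We show that it needs only a polylogarithmic number of resets per state. Theorem 2 attains the sample complexity above with
$$O\left(S\,\log\frac{2SAH}{\delta\varepsilon}\,\log\frac2\varepsilon\right)$$
resets, where $\delta$ is the failure probability. Theorem 5 shows that $\Omega(S)$ resets are necessary for any span-based sample bound.

Counting resets also shows what prior knowledge of $H$ is worth. Such knowledge saves at most logarithmic factors in samples [18]. For a learner that must reach a prescribed accuracy, it saves a factor of $A$ in resets: without it, $\widetilde\Theta(SA)$ resets are necessary and sufficient (Theorems 4 and 5). The extra resets are needed only for deciding when to stop. With a fixed sample budget, $\widetilde O(S)$ resets give the optimal rate without knowledge of $H$ (Corollary 3).

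### 1.1 Related Work

Table 1 lists the closest results.

| Method | Samples | Resets | Reference | Comments |
|---|---|---|---|---|
| Discounted reduction | $SAH/\varepsilon^2$ | $SAH/\varepsilon^2$ | [17] | $H$ known |
| Horizon calibration | $SAH/\varepsilon^2$ | $SAH/\varepsilon^2$ | [18] | $H$ unknown |
| Online-DFE | $SAD^2/\varepsilon^2+S^2AD^3$ | none | [13] | needs $D<\infty$ |
| Learned allocation | $SAH/\varepsilon^2+SAD/\varepsilon+SAD\min\{S,D\}$ | none | [15] | needs $D<\infty$ |
| Weighted restarts | $SAH/\varepsilon^2$ | $S$ | Theorem 2 | $H$ known |
| With a stopping rule | $SAH/\varepsilon^2$ | $SA$ | Theorem 4 | $H$ unknown |
| Lower bound | any fixed budget | $\Omega(S)$ | Theorem 5(a) | $H$ known |
| Lower bound | unlimited | $\Omega(SA)$ | Theorem 5(b) | $H$ unknown |

**Table 1.** Worst-case cost of learning an $\varepsilon$-optimal policy, omitting logarithmic factors. $D$ is the diameter, which may be infinite even when $H=1$.

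#### Average-reward MDPs

With a generative model, the bound of [17] has been made independent of prior knowledge [18] and sharpened to constant factors [19]. Bounds for a single trajectory depend on the diameter [13, 15] or on coverage parameters of a behavior policy [9].

In the offline setting, [20] shows that data are needed even at states that the optimal policy does not visit in the long run. The reason is that the learned policy may reach them through transitions too rare to observe. Our lower bounds use this mechanism, as does that of [13].

Regret can be controlled without resets. The bound of [16] is $\widetilde O(\sqrt{HSAT}+HS^2A)$ over $T$ steps. But low regret does not identify a good stationary policy, and [13] explains why the usual online-to-batch conversion fails. Theorem 1 provides a conversion that uses resets.

#### Resets

The value of resets under function approximation is studied in [10]. Other work counts resets to an initial state during regret minimization [3, 11]. We know of no earlier characterization of the number of resets needed for span-based policy learning.

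### 1.2 Our Approach

Sampling every state-action pair even once can take about $SA$ resets. So we cannot follow [17] in building and solving a full empirical model.

Instead, we run an online learner from each state a logarithmic number of times. Each run carries a weight that grows when rewards fall short of a target and shrinks when they exceed it. A run ends once its weight has changed by a constant factor. It leaves the weight at its final state, where later runs pick it up. When almost all weight has disappeared, we return the policy that plays each action in proportion to the weight with which it was taken.

Several ingredients are classical. Splitting weighted trajectories is a standard Monte Carlo device [7, 1]. Exponential weights and the associated eigenvalue comparisons come from risk-sensitive control [6]. Reading a stationary policy from an occupancy measure is standard [12]. Our online learner is optimistic real-time dynamic programming [2, 4] with a $1/n$ bonus as in [8]. Our stopping rule uses inverse-count exploration and a potential that witnesses coverage, as does [15].

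The new point is that a logarithmic number of restarts per state pays for concentration over *all* nonnegative test functions. This yields a guarantee from every initial state.

## 2 Problem Setup

An MDP has finite sets $\mathcal S,\mathcal A$ of sizes $S,A$, an unknown kernel $P$, and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. For $f\in\mathbb R^{\mathcal S}$, let $P_{sa}f$ and $\mathbb V_{sa}[f]$ be the mean and variance of $f$ under $P(\cdot\mid s,a)$. Scalar functions act on vectors entrywise.

As in [17], a policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. Its gain $\rho^\pi(s)$ is its long-run expected average reward from $s$, and $h^\pi$ is its bias. In a weakly communicating MDP the optimal gain $\rho^\star$ is constant, and the optimal bias satisfies [12]
$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{sa}h^\star\}.$$
A policy is $\varepsilon$-optimal if $\rho^\pi(s)\ge\rho^\star-\varepsilon$ for every $s$. We write $\|h\|_{\rm span}=\max h-\min h$.

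In any MDP, call a number $\rho\le1$ *$H$-attainable* if some $g^\circ\in[0,H]^{\mathcal S}$ satisfies
$$\min_a\{\rho-r(s,a)+P_{sa}g^\circ\}\le g^\circ(s)\qquad\text{for all }s.\tag{1}$$
Smaller numbers are then also $H$-attainable. The choice $g^\circ=\max h^\star-h^\star$ shows that $\rho^\star$ is $H$-attainable when $H\ge\|h^\star\|_{\rm span}$. Likewise, the gain of any constant-gain policy $\pi$ is $H$-attainable when $H\ge\|h^\pi\|_{\rm span}$.

At step $t$ the learner chooses $(s_t,a_t)$ based on the past and observes one sample $x_t\sim P(\cdot\mid s_t,a_t)$. The step is a **reset** if $t=1$ or $s_t\ne x_{t-1}$. Allowing unlimited resets gives the generative model. Our algorithms work in *episodes*, in which only the first step may be a reset.

A *controller* is any rule that chooses $a_t$ from $s_t$ and the past. Each subroutine below has a sample budget $T$ and a confidence parameter $\delta$, and within it we write
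$$\iota=\log(8SAT/\delta).$$
The symbols $C_0,\dots,C_4$ denote absolute constants, chosen sufficiently large in this order.

## 3 Main Results

We begin with the procedure that extracts a stationary policy from a controller.

> **Algorithm 1: Weighted Restarts**
>
> **Input:** target $\rho\in[0,1]$, rate $\lambda\in(0,1/3]$, budget $T$, confidence $\delta$, and a controller that keeps its memory across episodes.
>
> 1. Set $k=\lceil C_0\iota\rceil$, $m=\lceil\log_2(2S)\rceil$, $b_0=\mathbf 1\in\mathbb R^{\mathcal S}$ and $W=0\in\mathbb R^{\mathcal S\times\mathcal A}$.
> 2. For rounds $i=0,\dots,m-1$:
>    - Set $u_i=\min\{1/k,2^{-i}\}$ and $b_{i+1}=0$.
>    - From each state $s$, run $\lceil b_i(s)/u_i\rceil$ episodes. Each starts with weight $w=u_i$.
>    - An episode continues while $u_i/8<w<2u_i$. At the current state $y$, take the controller's action $a$, add $w$ to $W(y,a)$, and then multiply $w$ by $e^{\lambda(\rho-r(y,a))}$.
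>    - When an episode ends at a state $x$, add its final weight to $b_{i+1}(x)$.
>    - After the round, **fail** if $\|b_{i+1}\|_1>S2^{-i-1}$.
> 3. Return $\widehat\pi(a\mid s)=W(s,a)/\sum_{a'}W(s,a')$.
>
> The algorithm also **fails** if it would need more than $T$ samples.

Round $0$ acts in every state, so $\widehat\pi$ is well defined.

**Theorem 1 (Certificate).** *In any finite MDP and with any controller, Algorithm 1 runs at most $K:=(4k+2m)S=O(S\iota)$ episodes. With probability at least $1-\delta$, it either fails or returns a policy with $\rho^{\widehat\pi}(s)>\rho$ for every $s$.*

Thus a poor controller can cause failure, but it cannot cause a false certificate except with probability $\delta$. The following controller avoids failure. Let $\widehat P^{\,n}_{sa}$ be the empirical distribution of its first $n$ samples at $(s,a)$.

> **Algorithm 2: Optimistic Controller**
>
> **Input:** cost $c:\mathcal S\times\mathcal A\to[-1,1]$, cap $H\in[1,T]$, slack $\eta\in(0,1]$, budget $T$, confidence $\delta$.
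>
> Set $\beta=2\iota H/\eta$ and $g_0=0\in\mathbb R^{\mathcal S}$. At step $t$:
>
> 1. For each action $a$, let $n$ be the number of earlier visits to $(s_t,a)$. Set $Q_t(a)=-\infty$ if $n=0$, and otherwise
> $$Q_t(a)=c(s_t,a)-\eta+\widehat P^{\,n}_{s_ta}\,g_{t-1}-\beta/n.$$
> 2. Play $a_t\in\arg\min_aQ_t(a)$.
> 3. Set $g_t(s_t)=\min\{H,\max\{g_{t-1}(s_t),Q_t(a_t)\}\}$, leaving the other entries unchanged.

Our main algorithm searches for the largest target that this controller can certify.

> **Algorithm 3: Learning with Few Resets**
>
> **Input:** $H\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$.
>
> 1. Set $\zeta=\varepsilon/2$. All subroutines, and $\iota$, use confidence $\delta'=\delta/(5\lceil\log_2(2/\varepsilon)\rceil)$.
> 2. Let $T$ be the smallest power of two with $T\ge C_2\iota^7SAH/\zeta^2$. Set $\eta=\zeta/(C_1\iota)$ and $\lambda=6K/(\zeta T)$, with $K$ as in Theorem 1.
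> 3. Set $j_-=1$ and $j_+=\lfloor1/\zeta\rfloor+1$, and let $\widehat\pi$ be any policy.
> 4. While $j_+-j_->1$:
>    - Set $j=\lfloor(j_-+j_+)/2\rfloor$.
>    - Run Algorithm 1 with target $(j-1)\zeta$. Use a fresh copy of Algorithm 2 with cost $j\zeta-r$, cap $H$ and slack $\eta$.
>    - If it fails, set $j_+=j$. Otherwise set $j_-=j$ and store its output as $\widehat\pi$.
> 5. Return $\widehat\pi$ and $\underline\rho=(j_--1)\zeta$.

**Theorem 2 (Optimal Sample Complexity with $\widetilde O(S)$ Resets).** *Algorithm 3 always uses at most*
$$O\left(\frac{SAH}{\varepsilon^2}\log^8\frac{2SAH}{\delta\varepsilon}\right)\text{ samples}\qquad\text{and}\qquad O\left(S\log\frac{2SAH}{\delta\varepsilon}\,\log\frac2\varepsilon\right)\text{ resets}.$$
*In any finite MDP, with probability at least $1-\delta$,*
$$\min_s\rho^{\widehat\pi}(s)\ \ge\ \underline\rho\ \ge\ \rho-\varepsilon\qquad\text{for every $H$-attainable }\rho.$$
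*In particular, $\widehat\pi$ is $\varepsilon$-optimal if the MDP is weakly communicating and $\|h^\star\|_{\rm span}\le H$.*

The sample bound is optimal up to logarithmic factors, because the lower bound of [14] allows unlimited resets.

The certificate $\underline\rho$ is valid for any input $H$, so outputs for different values of $H$ can be compared. This gives the oracle inequality of [18] with few resets.

**Corollary 3 (Fixed Budget).** *Given a budget $N$ and $\delta\in(0,1)$, and no span bound, one can use at most $N$ samples and $\widetilde O(S)$ resets to find $\widehat\pi$ with the following property. With probability at least $1-\delta$, for every policy $\pi$ with constant gain,*
$$\min_s\rho^{\widehat\pi}(s)\ge\rho^\pi-\widetilde O\left(\sqrt{\frac{SA\,(1+\|h^\pi\|_{\rm span})}{N}}\right).$$

To stop at a prescribed accuracy without a span bound, the learner also needs an upper bound on $\rho^\star$. The next procedure tests a proposed bound.

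> **Algorithm 4: Upper Test**
>
> **Input:** level $\rho$, guess $H\ge1$, $\varepsilon\in(0,1]$, confidence $\delta$.
>
> 1. Set $\eta=\varepsilon/8$, $\lambda=\eta/H$ and $L=H/\eta^2$. Let $T$ be the smallest power of two with $T\ge C_4\iota^6SAL$.
> 2. Start Algorithm 2 with cost $c\equiv1$, cap $L$ and slack $\eta_0=1/(C_3\iota)$. Write $g$ for its current vector.
> 3. While some state has $g(s)=0$, start an episode there and run it until the current state $x$ has $g(x)=L$. **Reject** if this would need more than $T$ samples or more than $T/L$ episodes.
> 4. Let $n(s,a)$ be the number of visits to $(s,a)$ before the last step that increased $g(s)$. Put $\widehat P_{sa}=\widehat P^{\,n(s,a)}_{sa}$.
> 5. **Accept** if and only if some $v\in[1,2]^{\mathcal S}$ satisfies the linear inequalities
> $$\exp\left(\lambda(r(s,a)-\rho)+\frac{8\iota}{n(s,a)}\right)\widehat P_{sa}v\le v(s)\qquad\text{for all }s,a.$$

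For $j=0,1,\dots$, set $H=2^j$ and use confidence $\delta2^{-j}/12$. Run Algorithm 3 with accuracy $\varepsilon/2$, and then Algorithm 4 with accuracy $\varepsilon$ and level $\underline\rho+\varepsilon$. Return $\widehat\pi$ at the first acceptance.

**Theorem 4 (Unknown Span).** *In any weakly communicating MDP, with probability at least $1-\delta$, this procedure returns an $\varepsilon$-optimal policy after $\widetilde O(SA(1+\|h^\star\|_{\rm span})/\varepsilon^2)$ samples and $\widetilde O(SA)$ resets.*

Both reset counts are optimal up to logarithmic factors.

**Theorem 5 (Lower Bounds).** *Let $S,A\ge2$ and $\varepsilon,\delta\le1/16$.*

*(a) Let $S$ be even. For every learner and every $T\ge1$, there is a communicating MDP with $\|h^\star\|_{\rm span}=1$ on which the following event has probability less than $1-\delta$: the learner returns an $\varepsilon$-optimal policy within $T$ samples and $S/8$ resets.*

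*(b) Suppose a learner returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ in every weakly communicating MDP. Then there is such an MDP with $\|h^\star\|_{\rm span}=1/2$ on which it stops with fewer than $(S-1)A/4$ resets with probability at most $1/4$.*

## 4 Outline of Analysis

A stationary policy can be ruined by a small trap that it enters too rarely for us to observe. Good performance from most initial states is therefore not enough.

We rule out all traps at once. If $\widehat\pi$ has a recurrent class with gain at most $\rho$, then exponentiating its bias gives a function $f\ge0$ whose weighted value tends to increase along the sampled transitions. On the other hand, Algorithm 1 puts weight $1$ on each state and finishes with at most $1/2$ there. So the weighted value of every $f\ge0$ has fallen by at least $\|f\|_1/2$.

The function $f$ depends on the data, so we need concentration uniformly over $f$. A plain covering argument would cost a factor of $S$. Lemma 6 instead charges a deviation of order $\iota\|f\|_1$ times the largest weight. Weights of order $1/\iota$ make this smaller than $\|f\|_1/2$, which is a contradiction.

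To see why the algorithm does not fail, note that an episode doubles its weight only after incurring cost of order $1/\lambda\approx AH/\varepsilon$. The controller's total cost is about $SAH/\varepsilon$. So only $O(S)$ episodes double their weight, and the rest shrink it.

We need this cost bound without the $HS^2A$ term of [16], which would dominate when $\varepsilon\gg1/S$. Lemma 8 provides it. The vectors $g_t$ increase over time, so their increments at any one time scale have total $\ell_1$ norm at most $SH$. We apply Lemma 6 to these increments. As in [17], their variances are controlled by summing along trajectories.

## 5 Proofs

We write $C$ for absolute constants that may change between occurrences, and $\lesssim$ for inequality up to such a constant. Each subroutine uses fresh samples, and its analysis is conditional on earlier calls. If it stops early, we extend it to $T$ steps without further resets, for the analysis only.

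We realize the samples at each pair as successive entries of an infinite i.i.d. sequence, independently across pairs. Thus $\widehat P^{\,n}_{sa}$ is defined for all $n\ge1$.

Abbreviate $P_t=P_{s_ta_t}$ and $\mathbb V_t=\mathbb V_{s_ta_t}$. Let $n_t$ be the number of visits to $(s_t,a_t)$ before step $t$, or $1$ if there were none. For each pair,
$$\sum_{t:(s_t,a_t)=(s,a)}1/n_t\le2+\log T\le\iota.\tag{2}$$
Define the seminorm
$$\omega_t(f)=\sup_{n\ge n_t}\big|(\widehat P^{\,n}_{s_ta_t}-P_t)f\big|.$$

We use the following form of Freedman's inequality [5]. Let $X_i$ be martingale differences with conditional variances $\sigma_i^2$, and fix $\kappa>0$ with $\kappa|X_i|\le1$. With probability at least $1-e^{-z}$,
$$\sum_{i\le n}X_i\le\kappa\sum_{i\le n}\sigma_i^2+z/\kappa\qquad\text{for all }n.\tag{3}$$
Indeed, $e^y\le1+y+y^2$ for $y\le1$, so $\exp(\kappa\sum X_i-\kappa^2\sum\sigma_i^2)$ is a supermartingale, and Ville's inequality applies.

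### 5.1 Technical Lemmas

**Lemma 6.** *Fix $\theta\in(0,1]$, and let each $w_t\in[0,1]$ be determined before $x_t$ is drawn. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in[0,\infty)^{\mathcal S}$ and all intervals $J\subseteq\{1,\dots,T\}$:*

$$\text{(a)}\qquad\Big|\sum_{t\in J}w_t\big(f(x_t)-P_tf\big)\Big|\le\theta\sum_{t\in J}w_t\mathbb V_t[\sqrt f]+\frac{C\iota}\theta\|f\|_1,$$

$$\text{(b)}\qquad\sum_{t\in J}\omega_t(f)\le\theta\sum_{t\in J}\mathbb V_t[\sqrt f]+\frac{C\iota}\theta\Big(\|f\|_\infty\sum_{t\in J}\frac1{n_t}+\iota\|f\|_1\Big).$$

*Proof.* Put $\kappa=\theta/8$, and let $\|\varphi\|_0$ denote support size. We first prove that for all nonzero $\varphi\in[0,1]^{\mathcal S}$ and all $J$,
$$\Big|\sum_{t\in J}w_t(\varphi(x_t)-P_t\varphi)\Big|\le\kappa\sum_{t\in J}w_t\mathbb V_t[\varphi]+\frac{C\iota}\theta\|\varphi\|_0,\tag{4}$$
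$$\sum_{t\in J}\omega_t(\varphi)\le\kappa\sum_{t\in J}\mathbb V_t[\varphi]+\frac{C\iota}\theta\Big(\sum_{t\in J}\frac1{n_t}+\iota\|\varphi\|_0\Big).\tag{5}$$

Rounding $\varphi$ up to multiples of $1/T$ preserves its support and changes each side by $O(1)$. There are at most $(ST)^j$ rounded functions with support size $j$. It therefore suffices to treat a fixed $\varphi$ with failure probability $\delta_\varphi=\delta(2ST)^{-\|\varphi\|_0}$. Note that $\log(1/\delta_\varphi)\le\iota\|\varphi\|_0$.

For (4), apply (3) with both signs and all left endpoints of $J$, and use $w_t^2\le w_t$.

For (5), define
$$Z_{sa}=\sup_{n\ge1}n\Big(\kappa\big|(\widehat P^{\,n}_{sa}-P_{sa})\varphi\big|-\kappa^2\mathbb V_{sa}[\varphi]\Big),\qquad Y_{sa}=(Z_{sa}-\log(2SA))_+.$$
By (3), $\Pr(Y_{sa}>y)\le e^{-y}/(SA)$ for $y\ge0$. Hence $\mathbb Ee^{Y_{sa}/2}\le1+1/(SA)$. The $Y_{sa}$ are independent, so Markov's inequality gives
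$$\sum_{s,a}Y_{sa}\le2+2\log(1/\delta_\varphi)$$
with probability at least $1-\delta_\varphi$. Also, by definition,
$$\omega_t(\varphi)\le\kappa\mathbb V_t[\varphi]+\frac{\iota+Y_{s_ta_t}}{\kappa n_t}.$$
Summing over $J$ and using (2) proves (5).

For general $f\ge0$, write $f=\sum_RR\varphi_R$, where $R$ ranges over all integer powers of two and $\varphi_R=\min\{(f/R-1)_+,1\}$. Since $\varphi_R(s)>0$ only when $R<f(s)$,
$$\sum_RR\|\varphi_R\|_0\le2\|f\|_1,\qquad\sum_{R:\varphi_R\ne0}R\le2\|f\|_\infty.$$

For states $x,y$, let $z_R$ be the length of the part of $[\sqrt R,\sqrt{2R}]$ that lies between $\sqrt{f(x)}$ and $\sqrt{f(y)}$. Then $\sqrt R\,|\varphi_R(x)-\varphi_R(y)|\le2\sqrt2\,z_R$, so
$$\sum_RR\,(\varphi_R(x)-\varphi_R(y))^2\le8\Big(\sum_Rz_R\Big)^2=8\Big(\sqrt{f(x)}-\sqrt{f(y)}\Big)^2.$$
Averaging over independent $x,y\sim P_t$ gives $\sum_RR\,\mathbb V_t[\varphi_R]\le8\mathbb V_t[\sqrt f]$. Now apply (4) and (5) to each nonzero $\varphi_R$, multiply by $R$, and sum. ∎

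The next lemma shows that a slightly concave transformation of a potential absorbs its own sampling variance. This is why a $1/n$ bonus suffices.

**Lemma 7.** *Fix a cost $c$ with $|c|\le1$, a vector $g^\circ\in[0,H]^{\mathcal S}$ and $\eta\in(0,1]$. Let $\widetilde g=g^\circ-\eta(g^\circ)^2/(2H)\in[0,H]^{\mathcal S}$. With probability at least $1-\delta$, every pair with $c(s,a)+P_{sa}g^\circ\le g^\circ(s)$ satisfies*
$$c(s,a)-\eta+\widehat P^{\,n}_{sa}\widetilde g-\frac{2\iota H}{\eta n}\le\widetilde g(s)\qquad\text{for all }n\ge1.$$

*Proof.* The map $y\mapsto y-\eta y^2/(2H)$ has derivative in $[1-\eta,1]$ on $[0,H]$. For such a pair, expanding around $g^\circ(s)$ gives
$$\begin{aligned}P_{sa}\widetilde g-\widetilde g(s)&=\Big(1-\frac{\eta g^\circ(s)}H\Big)\big(P_{sa}g^\circ-g^\circ(s)\big)-\frac\eta{2H}P_{sa}\big(g^\circ-g^\circ(s)\big)^2\\&\le-c(s,a)+\eta-\frac\eta{2H}\mathbb V_{sa}[\widetilde g].\end{aligned}$$
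By (3) with $\kappa=\eta/(2H)$ and a union bound over pairs,
$$(\widehat P^{\,n}_{sa}-P_{sa})\widetilde g\le\frac\eta{2H}\mathbb V_{sa}[\widetilde g]+\frac{2\iota H}{\eta n}$$
for all $n$. Add the two inequalities. ∎

Say that step $t$ of Algorithm 2 *overflows* if $Q_t(a_t)>H$. Put $c_t=0$ if it overflows, and $c_t=c(s_t,a_t)$ otherwise.

**Lemma 8.** *Let $T$ be a power of two. Run Algorithm 2 for $T$ steps with at most $K$ adaptively chosen resets. With probability at least $1-3\delta$, there are numbers $e_t\ge0$ with*
$$\sum_{t\le T}e_t\lesssim\eta T+\eta\iota HK+\iota^5HSA/\eta$$
*such that every interval $J$ satisfies*
$$\sum_{t\in J}\big(c_t+g_t(x_t)-g_{t-1}(s_t)\big)\le\sum_{t\in J}e_t+C\iota^4H/\eta.$$

*Proof.* Let $\theta=\eta/(C'\iota^2)$, where the absolute constant $C'\ge1$ is chosen in Step 3. The constants preceding that choice do not depend on $C'$. Work on both events of Lemma 6, with $w_t\equiv1$. Put
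$$d_t(f)=P_tf-f(s_t),\qquad\Delta_t=\|g_t-g_{t-1}\|_\infty,\qquad\Gamma=\iota^2HSA/\theta.$$
The vectors $g_t$ are nondecreasing in $t$ and lie in $[0,H]^{\mathcal S}$, so $\sum_t\Delta_t\le SH\le\Gamma$. By (2), $\sum_t\beta/n_t\le2\Gamma$.

**Step 1: dyadic increments.** Let $\ell=\log_2T\lesssim\iota$. For $0\le j\le\ell$, define
$$f^j_t=g_{2^j\lceil t/2^j\rceil}.$$
Set $\psi_t^j=f_t^{j+1}-f_t^j$ for $j<\ell$, and $\psi_t^\ell=g_T$. Then
$$f_t^0=g_t,\qquad f_t^j=\psi^\ell_t-\sum_{i=j}^{\ell-1}\psi^i_t.\tag{6}$$
For fixed $j$, the vector $\psi^j_t\in[0,H]^{\mathcal S}$ is constant on consecutive time blocks of length $2^j$. By monotonicity of $g_t$, its $\ell_1$ norms sum to at most $SH$ over these blocks. The vectors depend on future samples, which Lemma 6 permits.

Define
$$\Omega_t=\sum_j\omega_t(\psi^j_t),\qquad V_t=\sum_j\mathbb V_t\Big[\sqrt{\psi^j_t}\Big],\qquad E=\sum_tV_t,\qquad M=T+\theta E+\iota(\Gamma+HK).$$
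By (6), $\omega_t(f^j_t)\le\Omega_t$. Applying Lemma 6(b) to every block and using (2) gives
$$\sum_t\Omega_t\le\theta E+C\iota\Gamma\lesssim M.\tag{7}$$

Next let $\phi_t\in[0,B]^{\mathcal S}$ be any sequence that is constant on blocks, with $\ell_1$ norms summing to at most $SB$ over the blocks. On a block with value $\phi$ that contains $q$ resets, telescoping gives $|\sum(\phi(x_t)-\phi(s_t))|\le\|\phi\|_1+qB$. Together with Lemma 6(a), this yields
$$\Big|\sum_td_t(\phi_t)\Big|\le\theta\sum_t\mathbb V_t[\sqrt{\phi_t}]+C\iota SB/\theta+KB.\tag{8}$$
Applying (8) to each $\psi^i$ and using (6), we obtain
$$\Big|\sum_td_t(f^j_t)\Big|\lesssim M\qquad\text{for every }j.\tag{9}$$

**Step 2: absolute drifts.** Every step satisfies
$$c_t+d_t(g_t)\le\eta+\beta/n_t+\Omega_t+\Delta_t.\tag{10}$$
There are three cases.

- At the first visit to a pair, the left side is at most $1+H\le\beta$.
- At an overflow, $c_t=0$ and $g_t(s_t)=H$, so the left side is nonpositive.
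- Otherwise $g_t(s_t)\ge Q_t(a_t)$, and $\widehat P^{\,n_t}_{s_ta_t}g_{t-1}\ge P_tg_t-\Omega_t-\Delta_t$.

It follows that $\sum_t(d_t(g_t))_+\lesssim M$. By (9) with $j=0$, also $\sum_t|d_t(g_t)|\lesssim M$.

For the later vectors $f_t^j$ we bound the drift from below:
$$d_t(f^j_t)\ge\min\{d_t(g_t),\,-1-\Omega_t\}.\tag{11}$$
If $f^j_t(s_t)=g_t(s_t)$, this follows from $f^j_t\ge g_t$. Otherwise, let $u>t$ be the step that raised the entry at $s_t$ to $f^j_t(s_t)$. Then $s_u=s_t$ and $g_{u-1}\le f_t^j$. For some $n\ge n_t$,
$$f^j_t(s_t)\le Q_u(a_u)\le Q_u(a_t)\le1+\widehat P^{\,n}_{s_ta_t}f^j_t\le1+P_tf^j_t+\Omega_t.$$
This proves (11).

By (11), the negative parts of $d_t(f_t^j)$ sum to $O(M)$. By (9), so do the absolute values. Taking differences gives
$$\sum_t|d_t(\psi^j_t)|\lesssim M\qquad\text{for every }j.\tag{12}$$

**Step 3: variances.** Let $F(y)=(1+y)\log(1+y)-y$. On $[0,H]$ we have $0\le F'\le\iota$, because $H\le T$. The inequality $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ gives
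$$F(y')-F(y)-F'(y)(y'-y)\ge\big(\sqrt{1+y'}-\sqrt{1+y}\big)^2.$$
Since $0\le\sqrt{1+y}-\sqrt y\le1$, every $\psi\in[0,H]^{\mathcal S}$ satisfies
$$\mathbb V_t[\sqrt\psi]\le1+2\mathbb V_t[\sqrt{1+\psi}]\le1+2d_t(F(\psi))+2\iota|d_t(\psi)|.\tag{13}$$

The derivative $F'$ is concave and vanishes at $0$. Hence $yF'(y)/2\le F(y)\le\iota y$ on $[0,H]$. Differentiating shows that $z\mapsto\sqrt{F(z^2)}$ is $\sqrt{2\iota}$-Lipschitz on $[0,\sqrt H]$. Therefore $\mathbb V_t[\sqrt{F(\psi)}]\le2\iota\mathbb V_t[\sqrt\psi]$.

Now (8), with $\phi_t=F(\psi_t^j)$ and $B=\iota H$, gives
$$\sum_td_t(F(\psi^j_t))\le2\iota\theta E+C\Gamma+\iota HK\lesssim\iota M.$$
Apply (13) to $\psi_t^j$, sum over $t$ and $j$, and use (12). We get $E\le C''\iota^2M$ for an absolute constant $C''\ge1$. Choose $C'=2C''$. Then $\theta E\le\eta M/2$, which rearranges to
$$\theta E\le\eta(T+\iota\Gamma+\iota HK).\tag{14}$$

**Step 4: conclusion.** Let $X_t=g_{t-1}(x_t)-P_tg_{t-1}$, a martingale difference. Then
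$$c_t+g_t(x_t)-g_{t-1}(s_t)\le c_t+d_t(g_t)+2\Delta_t+X_t.$$
By (6) and $\mathbb V_t[\psi]\le4H\mathbb V_t[\sqrt\psi]$,
$$\mathbb V_t[g_{t-1}]\le2\mathbb V_t[g_t]+2H\Delta_t\le8H(\ell+1)V_t+2H\Delta_t.$$
Apply (3) with $\kappa=\theta/(8H(\ell+1))$ and a union bound over left endpoints. With probability at least $1-\delta$, every interval $J$ satisfies
$$\sum_{t\in J}X_t\le\sum_{t\in J}(\theta V_t+\Delta_t)+C\iota^4H/\eta.$$
By (10), the claimed interval bound holds with
$$e_t=\eta+\beta/n_t+\Omega_t+4\Delta_t+\theta V_t.$$
The bound on $\sum_te_t$ follows from (7), (14) and $\iota\Gamma\lesssim\iota^5HSA/\eta$. ∎

### 5.2 Proofs of Theorems 1 and 2 and Corollary 3

*Proof of Theorem 1.* Round $i$ begins only if $\|b_i\|_1\le S2^{-i}$. Its number of episodes $N_i$ therefore satisfies
$$u_iN_i\le\|b_i\|_1+Su_i\le2S2^{-i}.\tag{15}$$
Thus $N_i\le2S\max\{k2^{-i},1\}$, and $\sum_iN_i\le K$.

Let $w_t$ be the weight before step $t$, and let $w_t'=w_te^{\lambda(\rho-r(s_t,a_t))}$ be the weight after it. Set both to zero once the algorithm has stopped. Both are determined before $x_t$ is drawn, and $w_t'\le3/k$.

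Apply Lemma 6(a) with weights $kw'_t/3$ and $\theta=1$. Note that $P_tf-\mathbb V_t[\sqrt f]=(P_t\sqrt f)^2$. For $C_0$ large, with probability at least $1-\delta$,
$$\sum_tw'_tf(x_t)\ge\sum_tw'_t(P_t\sqrt f)^2-\tfrac14\|f\|_1\qquad\text{for all }f\ge0.\tag{16}$$

Suppose (16) holds and the algorithm returns $\widehat\pi$. Within an episode, the terms $w_t'f(x_t)-w_tf(s_t)$ telescope. The episodes of round $i$ start with total weight at least $b_i(s)$ at each state $s$, and they end with total weight $b_{i+1}(s)$ there. Since $\|b_m\|_1\le1/2$, every $f\ge0$ satisfies
$$\sum_t\big(w'_tf(x_t)-w_tf(s_t)\big)\le\sum_{i=0}^{m-1}\langle b_{i+1}-b_i,f\rangle=\langle b_m-\mathbf 1,f\rangle\le-\tfrac12\|f\|_1.\tag{17}$$

Assume that $\widehat\pi$ has a recurrent class $\mathcal C$ with gain $\rho_{\mathcal C}\le\rho$. Let $h$ solve the Poisson equation on this class:
$$\rho_{\mathcal C}+h(s)=\sum_a\widehat\pi(a\mid s)\big(r(s,a)+P_{sa}h\big),\qquad s\in\mathcal C.$$
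Only actions with positive probability appear, and their successors lie in $\mathcal C$.

Put $f=e^{-\lambda h}$ on $\mathcal C$ and $f=0$ elsewhere. For $s\in\mathcal C$, two applications of Jensen's inequality give
$$\begin{aligned}\sum_a\widehat\pi(a\mid s)\,e^{\lambda(\rho-r(s,a))}(P_{sa}\sqrt f)^2&\ge\sum_a\widehat\pi(a\mid s)\,e^{\lambda(\rho-r(s,a)-P_{sa}h)}\\&\ge e^{\lambda(\rho-\rho_{\mathcal C}-h(s))}\ \ge\ f(s).\end{aligned}$$
For $s\notin\mathcal C$, the first expression is trivially at least $f(s)=0$.

Multiply by $\sum_aW(s,a)$ and sum over $s$. By the definition of $W$,
$$\sum_tw'_t(P_t\sqrt f)^2\ge\sum_tw_tf(s_t).$$
Combining this with (16) and (17) gives $-\frac14\|f\|_1\le-\frac12\|f\|_1$. This is impossible, since $f\ne0$.

Every recurrent class thus has gain greater than $\rho$. The gain from any state is a convex combination of these gains. ∎

*Proof of Theorem 2.* The search makes at most $\lceil\log_2(2/\varepsilon)\rceil$ calls to Algorithm 1. By minimality of $T$, we have $T\lesssim\iota^7SAH/\varepsilon^2$ and $\iota\lesssim\log(2SAH/(\delta\varepsilon))$. Each call uses at most $T$ samples and $K\lesssim S\iota$ resets. This gives the resource bounds. Also $\lambda\le1/3$ for $C_2$ large.

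We claim that a call for which $j\zeta$ is $H$-attainable fails with probability at most $4\delta'$. Apply Lemma 7 with $c=j\zeta-r$ and $g^\circ$ from (1), and work on the events of Lemmas 7 and 8.

If $g_{t-1}\le\widetilde g$, then Lemma 7 gives $\min_aQ_t(a)\le\widetilde g(s_t)\le H$. By induction, $g_t\le\widetilde g$ for all $t$, and no step overflows.

Let
$$\Lambda=\sum_J\Big(\sum_{t\in J}c_t\Big)_+,$$
where $J$ ranges over the episodes, including any unfinished one. Over an episode, the terms $g_t(x_t)-g_{t-1}(s_t)$ telescope to at least $-H$. Lemma 8 and $K\lesssim S\iota$ therefore give
$$\Lambda\le\sum_te_t+K(H+C\iota^4H/\eta)\lesssim\eta T+\frac{\iota^5HSA}\eta\le\frac{\zeta T}\iota\Big(\frac1{C_1}+\frac{C_1}{C_2}\Big).$$
Choosing $C_1$ and then $C_2$ large, we obtain
$$\Lambda\le\frac{\zeta TS}{108K}.\tag{18}$$

An episode $J$ multiplies its weight by $\exp(\lambda\sum_{t\in J}(c_t-\zeta))$. Since $\lambda\le1/3$, this factor always lies in $(1/12,3)$. We now check both causes of failure.

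*Remaining weight.* An episode that at least doubles its weight has $\sum_{t\in J}c_t\ge(\log2)/\lambda$. By (18), there are at most $\lambda\Lambda/\log2\le S/12$ such episodes. All other finished episodes of round $i$ end with weight at most $u_i/8$. By (15),
$$\|b_{i+1}\|_1\le\frac{u_iN_i}8+3u_i\cdot\frac S{12}\le S2^{-i-1}.$$

*Samples.* Every episode satisfies $\lambda\sum_{t\in J}(c_t-\zeta)\ge-\log12>-3$. If $\tau\le T$ steps were taken, summing over episodes gives
$$\zeta\tau\le\Lambda+3K/\lambda=\Lambda+\zeta T/2<\zeta T.$$
So the budget is not reached. This proves the claim.

Take a union bound over the calls, including the event of Theorem 1. With probability at least $1-\delta$, every successful call returns a valid certificate, and no call with attainable $j\zeta$ fails. The first property gives $\min_s\rho^{\widehat\pi}(s)\ge\underline\rho$; this is trivial if $j_-=1$. By the second, $j_+\zeta$ is not $H$-attainable. Every $H$-attainable $\rho$ therefore satisfies $\rho<j_+\zeta=\underline\rho+\varepsilon$. ∎

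*Proof of Corollary 3.* For each $H\in\{1,2,4,\dots\}$ with $H\le N$, set
$$\varepsilon_H=C\sqrt{SAH/N}\,\log^5(2SAN/\delta).$$
Whenever $\varepsilon_H\le1$, run Algorithm 3 with inputs $H$, $\varepsilon_H$ and $\delta/(1+\log_2N)$. Return the policy with the largest $\underline\rho$, or any policy if there was no run. For $C$ large, Theorem 2 bounds the total cost by $N$ samples and $\widetilde O(S)$ resets.

Given $\pi$, let $H$ be the smallest power of two that is at least $1+\|h^\pi\|_{\rm span}$. If this value was used, its certificate is at least $\rho^\pi-\varepsilon_H$. If it was not used, the claimed bound is trivial. ∎

### 5.3 Proof of Theorem 4

**Lemma 9.** *In a weakly communicating MDP, the following hold for Algorithm 4 with probability at least $1-5\delta$.*

*(i) If it accepts, then $\rho\ge\rho^\star$.*

*(ii) If $H\ge\|h^\star\|_{\rm span}$ and $\rho\ge\rho^\star+\varepsilon/2$, then it accepts.*

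*Proof.* We first show that Step 3 finishes within its budget. Suppose it takes $\tau$ steps and completes $N$ episodes.

The controller never acts at a state whose entry is already $L$, so at most $S$ steps overflow. The terms $g_t(x_t)-g_{t-1}(s_t)$ sum to $L$ over a finished episode, and to at least $0$ over an unfinished one. Apply Lemma 8 with cap $L$, $K=\lfloor T/L\rfloor$ and $J=\{1,\dots,\tau\}$. For $C_3$ and $C_4$ large,
$$\tau-S+NL\le C\big(\eta_0\iota T+\iota^5LSA/\eta_0\big)\le T/4.$$
Exhausting the budget would require $\tau=T$ or $N=\lfloor T/L\rfloor\ge T/(2L)$. Both are impossible, since $S<T/4$.

At the end, every entry of $g$ has increased at least once. At the last increase of $g(s)$, all the values $Q_t(a)$ were at least the final value $g(s)$. Hence $n(s,a)\ge1$, and
$$g(s)\le1+\widehat P_{sa}g-\frac{2\iota L}{\eta_0\,n(s,a)}\qquad\text{for all }s,a.\tag{19}$$

*(i)* Let $f_0=e^{\lambda(h^\star-\max h^\star)}\le1$, so that $\mathbb V_{sa}[f_0]\le4\mathbb V_{sa}[\sqrt{f_0}]$. By (3) with $\kappa=1/4$, with probability at least $1-\delta$,
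$$\widehat P^{\,n}_{sa}f_0\ge(P_{sa}\sqrt{f_0})^2-4\iota/n\qquad\text{for all }s,a,n.$$

Suppose $v$ passes the test. Let $f=\mu f_0$, where $\mu$ is the largest number for which $f\le v$. Then $\mu\le2$, and $f(s)=v(s)$ at some state $s$.

Let $a$ attain the maximum in the optimality equation at $s$, and write $r=r(s,a)$ and $n=n(s,a)$. Using $v\ge1$, then the preceding display, and then Jensen's inequality,
$$v(s)\ge e^{\lambda(r-\rho)}\Big(\widehat P_{sa}v+\frac{8\iota}n\Big)\ge e^{\lambda(r-\rho)}(P_{sa}\sqrt f)^2\ge e^{\lambda(\rho^\star-\rho)}f(s).$$
Thus $\rho\ge\rho^\star$.

*(ii)* Apply Lemma 7 with $g^\circ=h^\star-\min h^\star$ and cost $r-\rho^\star$. Its hypothesis holds at every pair. Define
$$\phi=1+2\lambda\widetilde g\in[1,1+2\eta]^{\mathcal S},\qquad\chi=2-g/L\in[1,2]^{\mathcal S}.$$
Fix a pair, and abbreviate $r$ and $n$ as before. Lemma 7 gives
$$\widehat P_{sa}\phi\le\phi(s)+2\lambda(\rho^\star-r+\eta)+4\iota/n.$$
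Since $1/\phi(s)\in[1-2\eta,1]$ and $|\rho^\star-r|\le1$,
$$\frac{\widehat P_{sa}\phi}{\phi(s)}\le1+2\lambda(\rho^\star-r+3\eta)+\frac{4\iota}n.$$
By (19), $1/L=\lambda\eta$ and $\eta_0\le1/20$,
$$\frac{\widehat P_{sa}\chi}{\chi(s)}\le1+\lambda\eta-\frac{20\iota}n.$$
Take $v=\sqrt{\phi\chi}\in[1,2]^{\mathcal S}$. The Cauchy–Schwarz inequality and $1+y\le e^y$ give
$$\frac{\widehat P_{sa}v}{v(s)}\le\exp\Big(\lambda(\rho^\star-r+4\eta)-\frac{8\iota}n\Big).$$
Since $\rho\ge\rho^\star+4\eta$, this $v$ passes the test. ∎

*Proof of Theorem 4.* At stage $j$, the conclusions of Theorem 2 and Lemma 9 fail with total probability at most $\delta2^{-j}/2$. So they hold at all stages with probability at least $1-\delta$.

On this event, acceptance implies $\rho^\star\le\underline\rho+\varepsilon\le\min_s\rho^{\widehat\pi}(s)+\varepsilon$. Once $2^j\ge\|h^\star\|_{\rm span}$, we have $\underline\rho+\varepsilon\ge\rho^\star+\varepsilon/2$, so the test accepts. Stage $j$ uses $\widetilde O(SA2^j/\varepsilon^2)$ samples and $\widetilde O(SA)$ resets. Summing over the stages completes the proof. ∎

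### 5.4 Proof of Theorem 5

*(a)* Let $m=S/2$. Divide the states into cells $\{y_i,z_i\}$ for $i\le m$, with reward $1$ at $y_i$ and reward $0$ at $z_i$. Label each action by a bit, so that both bits occur.

Let $p=1/(8T)$ and draw $\sigma$ uniformly from $\{0,1\}^m$. From either state of cell $i$, the process jumps with probability $p$ to a uniformly chosen $y_j$. Otherwise it moves to $y_i$ if the action's bit is $\sigma_i$, and to $z_i$ if not. This MDP is communicating, with $\rho^\star=1$, $h^\star(y_i)=0$ and $h^\star(z_i)=-1$.

Every policy has a unique stationary distribution $\nu$, which gives mass $1/m$ to each cell. Let $\alpha_i$ be the probability that $\widehat\pi$ plays the wrong bit at $y_i$. Then $\nu(z_i)\ge(1-p)\alpha_i\nu(y_i)$, and so
$$\rho^\star-\rho^{\widehat\pi}=\sum_i\nu(z_i)\ge\frac{1-p}{2m}\sum_i\alpha_i.$$

Stop the learner, with an arbitrary output, if it is about to exceed either budget. It can act in a new cell only after a reset or a jump. The expected number of cells in which it acts is therefore at most $m/4+1/8\le3m/8$.

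In every other cell, $\sigma_i$ is uniform given the observations, so $\alpha_i$ has conditional mean $1/2$. Hence
$$\mathbb E[\rho^\star-\rho^{\widehat\pi}]\ge\frac78\cdot\frac12\cdot\frac58\cdot\frac12>\frac18.$$
Success with probability at least $1-\delta$ for every $\sigma$ would bound this expectation by $\varepsilon+\delta\le1/8$, a contradiction.

*(b)* The base MDP has an absorbing state $z$ with reward $1/2$. Every other state has reward $1$ and moves to $z$ under all actions. Thus $\rho^\star=1/2$ and $\|h^\star\|_{\rm span}=1/2$. Every sample taken outside $z$ is a reset.

For $s\ne z$, let $\mathcal E_{sa}$ be the event that the learner stops without having sampled $(s,a)$ and outputs $\widehat\pi(a\mid s)\le1/2$.

Consider an alternative MDP in which $(s,a)$ is a self-loop and $z$ moves to $s$ with probability $p\le1/4$. It is weakly communicating, with optimal gain $1$. On $\mathcal E_{sa}$ the output has gain at most $1/2+p$ in this MDP, so it is not $\varepsilon$-optimal. Coupling the two MDPs gives, for every $T$,
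$$(1-p)^T\,\Pr\nolimits_{\rm base}\big(\mathcal E_{sa}\text{ and at most }T\text{ samples are used}\big)\le\delta.$$
Letting $p\to0$ and then $T\to\infty$ shows that $\Pr_{\rm base}(\mathcal E_{sa})\le\delta$.

At each state, at least $A-1\ge A/2$ actions have probability at most $1/2$. So if the learner stops with fewer than $(S-1)A/4$ resets, at least $(S-1)A/4$ of the events $\mathcal E_{sa}$ occur. Their expected number is at most $\delta(S-1)A$. By Markov's inequality, this has probability at most $4\delta\le1/4$. ∎

## 6 Conclusion

The optimal span-based sample complexity needs only $\widetilde O(S)$ resets, and $\Omega(S)$ resets are needed for any span-based guarantee. A learner that must stop at a prescribed accuracy without a span bound needs $\widetilde\Theta(SA)$. The conversion behind the upper bounds is valid for any controller in any finite MDP, so it can be combined with other online learners.

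Three questions remain. Our output policy is randomized, and we have not shown that a deterministic one can be found with the same resources. Our learner chooses where to reset, and it would be useful to know whether uniformly random resets suffice. Finally, we have not optimized the logarithmic factors.
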